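# Continuous Profit Maximization without Non-negativity: A Study of Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous profit maximization (CPM-MS) decides how many units of each marketing action to buy so that influence spread minus cost is largest. Its objective is dr-submodular and may be negative, and the known $(1/2)$-approximation needs the two ends of the search box to break even. We remove this condition for the triggering model with independently acting marketing actions. First, we measure the diminishing returns of the response curves by a number $\kappa\in(0,1]$, which equals $1$ for the usual repeated-trial curves. With real-valued investments, one concave program earns a fraction $\kappa$ of the optimal profit, however negative the objective becomes. On the integer lattice, it earns a fraction $\kappa(1-1/B)$ of the profit of every strategy that buys at least $B$ units of each action it uses. Improving either ratio is NP-hard. Then we allow arbitrary concave curves and arbitrary optimal strategies. If full investment loses at most $\rho$ times the optimal profit, a semidefinite program achieves the ratio $(e-o(1))\ln\rho/\rho$, whereas dr-submodularity alone gives $1/(2+\rho)$. Under the Unique Games Conjecture this is optimal, including the constant $e$.

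## I. Introduction

Viral marketing uses the links of a social network to turn a few early adopters into many. Kempe *et al.* [1] formalized it as influence maximization, and they also allowed a mix of marketing actions that turn users into seeds at random. When the actions must be paid for, the natural objective is the profit $f(x)=\mu(x)-c\cdot x$, where $x$ lists the investments and $\mu(x)$ is the expected spread.

Guo and Wu [2] studied this objective on an integer box $0\preceq x\preceq b$ under the name CPM-MS. They obtained a $(1/2)$-approximation by double greedy when $f(0)+f(b)\ge0$, that is, when buying everything does not lose money. As this is rarely true, they first shrink the box by iterative pruning. The condition can still fail on the pruned box, as it does in several of their experiments, and their analysis then gives no guarantee.

Dr-submodularity alone cannot say much about this case. If $f(b)\ge-\rho\cdot\mathrm{OPT}$, a sharper analysis of double greedy gives the ratio $1/(2+\rho)$, and value queries cannot do better (Remark 1). We therefore use the structure of influence. We assume that different actions reach a user independently [3], which covers the strategy function used in the experiments of [2]. Up to an arbitrarily small additive error, we prove the following.

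1. **A tight constant with no sign condition** (Theorems 1 and 4). Call a response curve $q$ *$\kappa$-regular* if $1-\kappa q$ is log-convex. With real-valued investments, the optimal approximation ratio for such curves is exactly $\kappa$ unless P = NP. On the lattice, the optimal ratio against strategies whose nonzero entries are all at least $B$ is exactly $\kappa(1-1/B)$. The curves of [2] have $\kappa=1$. So the ratio $1/2$ holds for them as soon as some optimal strategy has no entry equal to $1$, whatever $f(b)$ is.

2. **The same phenomenon under a budget** (Theorems 2 and 4). The same method gives the optimal ratio against such strategies for budgeted influence maximization. For $\kappa=1$ it rises from $1-1/e$ at $B=1$ to about $0.828$ at $B=2$, and it tends to $1$.

3. **The exact price of negativity** (Theorems 3 and 5). For arbitrary concave curves, the optimal ratio against the true optimum is $(e+o(1))\ln\rho/\rho$ as $\rho\to\infty$. The hardness half assumes the Unique Games Conjecture.

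The first algorithm maximizes a concave function that lies *below* the interpolated profit. Rounding therefore loses nothing, which matters because even a small relative loss of revenue can erase the whole profit. The second algorithm selects actions with rare, correlated events that avoid reaching a user twice. It repairs the remaining overlaps with a small uniform investment, whose price is proportional to $-f(b)$.

**Organization:** Sec. II reviews related work, and Sec. III defines the problem. Sec. IV collects its basic properties. Sec. V presents the two algorithms, Sec. VI proves the matching hardness results, and Sec. VII concludes.

## II. Related Work

**Influence Maximization:** Greedy algorithms achieve $1-1/e$ for seed selection [1], budget allocation [4] and lattice influence maximization [3]. Yang *et al.* [5] studied continuous discounts. We use the reverse sampling of Borgs *et al.* [6]. The independent activation model is due to Chen *et al.* [3], and our Lemma 2 is a form of their virtual strategy nodes.

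**Profit Maximization:** Tang *et al.* [7] introduced iterative pruning for seed sets, and [2] carried it to lattices. Feige *et al.* [8] showed that coverage minus cost has no constant approximation in general. They, Harshaw *et al.* [9] and Jin *et al.* [10] proved guarantees that weigh revenue and cost separately. The resulting ratios tend to zero with the profit margin, while ours do not depend on the margin. Chen and Kuhnle [11] gave curvature-based greedy bounds for functions of arbitrary sign.

**(Dr-)submodular Maximization:** Double greedy achieves $1/2$ for non-negative submodular functions [12]. This is optimal for value queries [13] and extends to lattices [14]. The work of Mualem and Feldman [15] and Qi [16], summarized in [17, Eq. (1)], shows that for every $r\ge0$ its expected value on a ground set $N$ is at least
$$\frac{2r\cdot\mathrm{OPT}+f(\emptyset)+r^2f(N)}{(1+r)^2}.$$
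The weights sum to one, so the bound also holds for signed functions. Taking $r=1/(1+\rho)$ gives $1/(2+\rho)$, the best earlier ratio in terms of $\rho$ that we know.

**Convex Relaxations:** Dughmi *et al.* [18] used the concavity of coverage under Poisson rounding, and Staib and Jegelka [19] used the concavity of real-valued budget allocation with exponential curves. Thus the real-valued case $\kappa=1$ is essentially known, and it is our starting point. Our second rounding is related to the Gaussian tail rounding of Karger *et al.* [20]. Filmus *et al.* [21] combined a semidefinite program with a uniform solution to separate coverage from submodular maximization under a cardinality constraint. A tight logarithmic law is also known for the gain of Max-Cut [22], [23].

## III. Problem Formulation

In this section, we fix the diffusion model, the marketing actions and the benchmarks.

### A. Influence Model

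The network is a directed graph with $n$ nodes. In the triggering model [1], every node independently draws a subset of its in-neighbors, and the edges from that subset are live. We assume that these subsets can be sampled efficiently. A node is influenced if a live path leads to it from a seed. The independent cascade (IC) and linear threshold models are special cases.

A random *reverse reachable set* (RR-set) $R$ consists of the nodes that have a live path to a uniformly random node. A seed set $S$ has expected spread $n\Pr[R\cap S\ne\emptyset]$ [6].

### B. Marketing Strategies

There are $d$ actions. A strategy is an integer vector $0\preceq x\preceq b$, and a unit of action $i$ costs $c_i\ge0$. A *response curve* is a nondecreasing concave function $q:\{0,\dots,b_i\}\to[0,1]$ with $q(0)=0$, given as a table. Each user $u$ independently becomes a seed with probability
$$h_u(x)=1-\prod_{i=1}^d\bigl(1-q_{ui}(x_i)\bigr),$$
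where every $q_{ui}$ is a response curve. Put $g_{Ri}=1-\prod_{u\in R}(1-q_{ui})$. The expected spread is then
$$\mu(x)=n\,\mathbb E_R\Bigl[1-\prod_{i=1}^d\bigl(1-g_{Ri}(x_i)\bigr)\Bigr].\tag{1}$$

**Definition 1 (Regularity).** For $\kappa\in(0,1]$, a response curve $q$ is *$\kappa$-regular* if $v=1-\kappa q$ satisfies $v(j)^2\le v(j-1)v(j+1)$ at every interior point $j$.

Suppose that the $j$-th unit succeeds independently with probability $r_j$, where $r_1\ge r_2\ge\cdots$. Then the curve is $1$-regular. This includes the repeated events of [3], the model of [4] with nonincreasing probabilities, and the attenuated trials of [2]. The discount curve $2t-t^2$ of [5], with $t=j/b_i$, is $(1/2)$-regular, because $\ln(1+(1-t)^2)$ is convex on $[0,1]$.

### C. Problem Definition

**Problem 1 (CPM-MS).** Find a strategy maximizing $f(x)=\mu(x)-c\cdot x$. The maximum is denoted by $\mathrm{OPT}$.

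**Definition 2 (Repeated strategy).** For an integer $B\ge1$, a strategy is *$B$-repeated* if each entry is $0$ or at least $B$. The largest profit of such a strategy is $\mathrm{OPT}_B$.

Thus $\mathrm{OPT}_1=\mathrm{OPT}$. The value $\mathrm{OPT}_B$ is a benchmark only, and an algorithm may return any strategy.

**Definition 3 (Deficit).** An instance has *deficit at most $\rho$* if $f(b)\ge-\rho\cdot\mathrm{OPT}$.

In the *real-valued version*, $x$ ranges over the whole box. The curves are then defined on $[0,b_i]$, have a known Lipschitz constant and can be evaluated efficiently. Regularity again means that $1-\kappa q$ is log-convex.

## IV. Properties of CPM-MS

In this section, we show that regularity survives diffusion, replace the spread by a finite sample, and record the limit of value queries.

### A. Regularity of RR-sets

We will use the following fact twice. It follows by differentiating twice.
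$$u\mapsto1-\prod_i(1-up_i)\ \text{ is concave on }[0,1]\text{ whenever all }p_i\in[0,1].\tag{2}$$

**Lemma 1.** Every $g_{Ri}$ is a response curve. If all $q_{ui}$ are $\kappa$-regular, then so is every $g_{Ri}$.

*Proof.* By induction it suffices to treat $g=1-QQ'$, where $Q=1-q$ and $Q'=1-q'$. A product of non-negative, nonincreasing, convex sequences has the same three properties, which gives the first claim. For $\kappa=1$, the second claim follows by multiplying the two log-convexity inequalities.

For $\kappa<1$, put $D=(1-\kappa)/\kappa$. Regularity says that both coordinates of $z_j=(\ln(D+Q(j)),\ln(D+Q'(j)))$ are convex in $j$. They are also nonincreasing. We must show that $\Psi(z_j)$ is convex in $j$, where
$$\Psi(s,t)=\ln\bigl(D+(e^s-D)(e^t-D)\bigr).$$
In terms of $Q=e^s-D$ and $Q'=e^t-D$, we have $\partial_s\Psi=(D+Q)Q'/(D+QQ')$. For $Q,Q'\in[0,1]$ this is non-negative and nondecreasing in both variables. The same holds for $\partial_t\Psi$. Hence
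$$\Psi(z_{j-1})-\Psi(z_j)\ge\nabla\Psi(z_j)\cdot(z_{j-1}-z_j)\ge\nabla\Psi(z_j)\cdot(z_j-z_{j+1})\ge\Psi(z_j)-\Psi(z_{j+1}).\qquad\blacksquare$$

### B. Computability

Let $N=\{(i,j):1\le j\le b_i\}$ be the set of *units*, where $(i,j)$ costs $c_i$. A random hyperedge $H\subseteq N$ is drawn as follows. Draw an RR-set $R$. Then, independently for each $i$, put at most one unit of action $i$ into $H$, choosing $(i,j)$ with probability $g_{Ri}(j)-g_{Ri}(j-1)$. For $T\subseteq N$, define
$$F(T)=n\Pr[H\cap T\ne\emptyset]-c(T),$$
and let $x(T)_i$ be the number of units of action $i$ in $T$.

**Lemma 2.** We have $F(T)\le f(x(T))$, with equality if $T$ takes the first $x(T)_i$ units of each action $i$. In particular, $\max F=\mathrm{OPT}$ and $F(N)=f(b)$.

*Proof.* Given $R$, the probability that $H$ meets $T$ in a unit of action $i$ is a sum of $x(T)_i$ increments of $g_{Ri}$. By concavity it is at most $g_{Ri}(x(T)_i)$, with equality for the first increments. Now apply (1). ∎

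Let $\hat\mu$, $\hat f$ and $\hat F$ be obtained by replacing expectations with averages over $\theta$ independent RR-sets or hyperedges.

**Lemma 3.** Fix $Z$ strategies and let $\theta\ge n^2\ln(2Z/\delta)/(2\varepsilon^2)$. With probability at least $1-\delta$, we have $|\hat f-f|\le\varepsilon$ on all of them. The same holds for $\hat F$ on $Z$ fixed sets.

*Proof.* Each sampled revenue lies in $[0,n]$. Apply Hoeffding's inequality and the union bound. ∎

We take $Z=2^{\|b\|_1}$, which covers all strategies and all subsets of $N$. In the real-valued version, we apply the lemma with $\varepsilon/2$ to a fine grid and use the Lipschitz bound. Below, "polynomial time" means polynomial in the input size, $1/\varepsilon$ and $\ln(1/\delta)$. As in [2], a lower bound on the optimum turns the additive error into a relative one.

### C. The Limit of Dr-submodularity

**Remark 1.** The construction of [13] shows that our results fail for general dr-submodular functions. Split $2m$ coordinates with range $\{0,\dots,B\}$ into two random halves. Let $s$ and $t$ be the averages of $x_i/B$ on the halves, and put
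$$f(x)=s+t-\tfrac{2+\rho}{4}\Bigl[(s+t)^2-\max\{|s-t|-\varepsilon,0\}^2\Bigr].$$
Both partial derivatives are nonincreasing in $s$ and $t$, so $f$ is dr-submodular. Moreover $f(0)=0$ and $f(b)=-\rho$, and the $B$-repeated point with $(s,t)=(1,0)$ has value at least $1-(2+\rho)\varepsilon/2$.

A fixed query has $|s-t|\le\varepsilon$ except with probability $2e^{-m\varepsilon^2/2}$. Its answer then does not depend on the split and is at most $1/(2+\rho)$. So polynomially many queries cannot beat $1/(2+\rho)$ by a constant, even against $\mathrm{OPT}_B$.

## V. Algorithms Design

In this section, we first treat regular curves by a concave program, and then arbitrary response curves by a semidefinite program.

### A. Concave Underestimation

Fix $\kappa$ and $B$. For $s\in[0,1]$, define
$$p(r)=\frac{1-(1-r)^B}{\kappa},\qquad\gamma_{\kappa,B}(s)=\inf\Bigl\{\frac{1-e^{-sBr/\kappa}}{p(r)}:\ 0<r\le1,\ p(r)\le1\Bigr\}.\tag{3}$$
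We will see that spending a fraction $s$ of the cost of a $B$-repeated strategy secures a fraction $\gamma_{\kappa,B}(s)$ of its revenue. The two fractions agree at the value of $s$ in the next lemma, and this gives a guarantee on the profit.

**Lemma 4.** We have $\gamma_{\kappa,B}(s)\le s$, with equality at $s=\kappa(1-1/B)$.

*Proof.* The ratio in (3) tends to $s$ as $r\to0$. For the equality we need
$$1-e^{-(B-1)r}\ge(1-1/B)\bigl(1-(1-r)^B\bigr).$$
Both sides vanish at $r=0$. Their derivatives are $(B-1)e^{-(B-1)r}$ and $(B-1)(1-r)^{B-1}$, and the first is at least the second. ∎

Let $g$ be a $\kappa$-regular curve on $\{0,\dots,b_i\}$, let $\bar g$ be its piecewise linear interpolation, and put $v=1-\kappa g$. If $v(1)=0$, which forces $\kappa=1$, define $A(y)=y$. Otherwise log-convexity makes $v$ positive everywhere, and we put
$$L_j=-\ln v(j),\qquad\ell_j=L_j-L_{j-1},\qquad r_j=1-e^{-\ell_j},$$
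$$A(y)=\frac1\kappa\min_{0\le j<b_i}\bigl\{L_j+r_{j+1}(y-j)\bigr\}.\tag{4}$$

**Lemma 5.** The function $A$ is concave and nondecreasing, and $A(0)=0$. Moreover:

(i) $1-e^{-A(y)}\le\bar g(y)$ for all real $y\in[0,b_i]$;

(ii) $1-e^{-A(sx)}\ge\gamma_{\kappa,B}(s)\,g(x)$ for all $s\in[0,1]$ and all integers $1\le B\le x\le b_i$.

*Proof.* If $v(1)=0$, then $\bar g(y)=\min\{y,1\}$, which gives (i). Part (ii) follows by taking $r=1$ in (3). So assume $v>0$. Regularity gives $\ell_1\ge\ell_2\ge\cdots\ge0$. Since also $r_j\le\ell_j$, we have $L_j\ge j\ell_{j+1}\ge jr_{j+1}$. Thus all lines in (4) are nondecreasing and non-negative at $0$, and the first vanishes there. This proves the first sentence.

For (i), let $y\in[j,j+1]$. Then
$$e^{-\kappa A(y)}\ge v(j)e^{-r_{j+1}(y-j)}\ge v(j)\bigl(1-r_{j+1}(y-j)\bigr)=1-\kappa\bar g(y).$$
Bernoulli's inequality gives $e^{-A(y)}\ge(1-\kappa\bar g(y))^{1/\kappa}\ge1-\bar g(y)$.

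For (ii), let $\psi(\ell)=1-e^{-\ell}$. On $[0,\infty)$ it is increasing, concave and $1$-Lipschitz, with $\psi(0)=0$. We claim that
$$L_j+r_{j+1}(x-j)\ge x\,\psi(L_x/x)\quad\text{for every }j.\tag{5}$$
If $j\ge x$, then $L_j-L_x\ge(j-x)r_{j+1}$, so the left side is at least $L_x\ge x\psi(L_x/x)$. If $j<x$, then $L_x\le x\ell_{j+1}+(L_j-j\ell_{j+1})$, and the term in parentheses is non-negative. Therefore
$$x\,\psi(L_x/x)\le xr_{j+1}+L_j-j\ell_{j+1}\le L_j+r_{j+1}(x-j).$$
This proves (5).

Put $r=\psi(L_x/B)$, so that $p(r)=g(x)$. By the concavity of $A$, then (5), and then the concavity of $\psi$ with $x\ge B$,
$$A(sx)\ge sA(x)\ge\frac s\kappa\,x\,\psi(L_x/x)\ge\frac s\kappa\,B\,\psi(L_x/B)=\frac{sBr}\kappa.$$
If $g(x)>0$, part (ii) now follows from (3). If $g(x)=0$, it is trivial. ∎

For a sample $\mathcal R$ of $\theta$ RR-sets, let $A_{Ri}$ be the function built from $g_{Ri}$, which is allowed by Lemma 1. On the real box, define
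$$\Phi(y)=\frac n\theta\sum_{R\in\mathcal R}\Bigl[1-e^{-\sum_iA_{Ri}(y_i)}\Bigr],\qquad\bar\mu(y)=\frac n\theta\sum_{R\in\mathcal R}\Bigl[1-\prod_i\bigl(1-\bar g_{Ri}(y_i)\bigr)\Bigr].$$

> **Algorithm 1: ConcaveUnderestimation**
>
> 1. Sample $\mathcal R$ as in Lemma 3 and build the functions $A_{Ri}$.
> 2. Find a real vector $0\preceq y\preceq b$ that maximizes $\Phi(y)-c\cdot y$ within $\varepsilon$.
> 3. For $i=1,\dots,d$, replace $y_i$ by $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$, whichever makes $\bar\mu(y)-c\cdot y$ larger.
> 4. Return $\hat x=y$.

**Theorem 1.** Suppose that all curves are $\kappa$-regular. Algorithm 1 runs in polynomial time, and with probability at least $1-\delta$,
$$f(\hat x)\ge\kappa\Bigl(1-\frac1B\Bigr)\mathrm{OPT}_B-3\varepsilon\qquad\text{for every }B\ge1.$$
In the real-valued version, a variant of it achieves $f(\hat x)\ge\kappa\cdot\mathrm{OPT}-3\varepsilon$.

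*Proof.* Each term of $\Phi$ is an increasing concave function of a concave function. So Step 2 is a concave program, which the ellipsoid method solves in polynomial time.

Lemma 5(i) gives $\Phi\le\bar\mu$. For a $B$-repeated $x$ and $\gamma=\gamma_{\kappa,B}(s)\le1$, Lemma 5(ii) and (2) give
$$\Phi(sx)\ge\frac n\theta\sum_{R\in\mathcal R}\Bigl[1-\prod_i\bigl(1-\gamma g_{Ri}(x_i)\bigr)\Bigr]\ge\gamma_{\kappa,B}(s)\,\hat\mu(x).\tag{6}$$
Between consecutive integers, $\bar\mu(y)-c\cdot y$ is affine in each coordinate. Hence Step 3 never decreases it, and at the end it equals $\hat f(\hat x)$. With $s=\kappa(1-1/B)$, Lemma 4 and (6) yield
$$\hat f(\hat x)\ge\Phi(sx)-s\,c\cdot x-\varepsilon\ge s\hat f(x)-\varepsilon.$$
Lemma 3 now gives the first claim.

In the real-valued version, use $A=-\kappa^{-1}\ln(1-\kappa g)$ and omit Step 3. The proof of Lemma 1, applied to arithmetic progressions, shows that $1-\kappa g_{Ri}$ is log-convex. Being continuous and equal to $1$ at $0$, it is positive. So $A$ is finite and concave. Bernoulli's inequality gives $1-e^{-A}\le g$. Also $A(\kappa x)\ge\kappa A(x)$, so $1-e^{-A(\kappa x)}\ge\kappa g(x)$ for every $x$. The argument above then applies with $s=\gamma=\kappa$. ∎

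**Remark 2.** Let $x^*$ be optimal. Setting its entries below $B$ to zero and using dr-submodularity gives $\mathrm{OPT}_B\ge\mathrm{OPT}-\sum_{i:x^*_i<B}f(x^*_i\mathbf e_i)$. So the benchmark gives up at most the stand-alone profits of the lightly used actions.

**Theorem 2.** Suppose that all curves are $\kappa$-regular, and let $k$ be an integer budget. In polynomial time we can find a strategy $\hat x$ with $\|\hat x\|_1\le k$ such that, with probability at least $1-\delta$,
$$\mu(\hat x)\ge\gamma_{\kappa,B}(1)\,\mu(x)-3\varepsilon$$
for every $B$ and every $B$-repeated $x$ with $\|x\|_1\le k$.

*Proof.* Maximize $\Phi$ within $\varepsilon$ over the real box subject to $\|y\|_1\le k$. By (6), $\bar\mu(y)\ge\gamma_{\kappa,B}(1)\hat\mu(x)-\varepsilon$.

Now apply pipage rounding [24]. Inside a unit cell, $\bar\mu$ is affine in each coordinate and has non-positive mixed derivatives. So it is convex along $\mathbf e_i-\mathbf e_j$. While two coordinates are fractional, we can therefore move along such a line until one becomes integral, without decreasing $\bar\mu$. A last fractional coordinate can be rounded up, since $k$ is an integer. Lemma 3 completes the proof. ∎

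### B. Semidefinite Rounding

We now drop regularity and compete with $\mathrm{OPT}$ itself. Write $\hat F(T)=\sum_Hw_H\mathbf 1[H\cap T\ne\emptyset]-c(T)$, where $H$ ranges over the nonempty sampled hyperedges and $w_H\ge0$. In this subsection, $i$ and $j$ denote units and $y(H)=\sum_{i\in H}y_i$. Consider the program
$$\begin{aligned}\max\ \ &\sum_Hw_Hz_H-\sum_{i\in N}c_iy_i\\ \text{s.t.}\ \ &Y-yy^{\top}\text{ is positive semidefinite},\quad Y_{ii}=y_i,\quad Y_{ij}\ge0,\quad0\le z_H\le1,\\&\sum_{i\in H}\ \max_{j\in H\setminus\{i\}}Y_{ij}\le2\bigl(y(H)-z_H\bigr)\quad\text{for every }H.\end{aligned}\tag{7}$$
Here $Y$ is symmetric and an empty maximum is $0$. With one extra variable per maximum, (7) is a semidefinite program of polynomial size.

It is a relaxation. For a set $T$, take $y=\mathbf 1_T$, $Y=yy^\top$ and $z_H=\mathbf 1[H\cap T\neq\emptyset]$. If $t=|H\cap T|\ge2$, the last constraint reads $t\le2(t-1)$. Otherwise it reads $0\le0$.

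The rounding has parameters $a,\eta\in(0,1/2]$ and $\lambda,M\ge1$ that satisfy
$$aM\lambda^2\le\eta/2.\tag{8}$$
Put $W(t)=\min\{e^{\lambda t-\lambda^2/2},M\}$. For a standard Gaussian $G$, let
$$m=\mathbb E\,W(G)\le1,\qquad\alpha=am,\qquad\beta=\frac{(1+\eta)e^{\eta}a^2}{2e\lambda^2(1-a)}<1.$$

> **Algorithm 2: SemidefiniteRounding**
>
> 1. Sample hyperedges as in Lemma 3, and find a feasible solution of (7) within $\varepsilon$ of the optimum.
> 2. For the units with $y_i>0$, draw jointly Gaussian standard variables $G_i$ with $\mathrm{Cov}(G_i,G_j)=(Y_{ij}-y_iy_j)/\sqrt{y_iy_j}$ for $i\ne j$.
> 3. Given these variables, put each such unit into $S_1$ independently with probability $a\,y_i\,W(G_i)$.
> 4. Put each unit of $N$ into $S_2$ independently with probability $\beta$.
> 5. Return $\hat x=x(S_1\cup S_2)$.

The covariance matrix in Step 2 is valid, since it is a rescaling of $Y-yy^\top$ plus the diagonal matrix with entries $y_i$. The probabilities in Step 3 are at most $1$ by (8), as (7) forces $0\le y_i\le1$.

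**Lemma 6.** For every hyperedge $H$,
$$\Pr[S_1\cap H\ne\emptyset]\ge\alpha z_H-(1-a)\beta\,(|H|-1).$$

*Proof.* Write $s=y(H)$, $Z=|S_1\cap H|$ and $W_i=W(G_i)$. Sums below range over ordered pairs of distinct units of $H$ with $y_i,y_j>0$. We have
$$\mathbb EZ=\alpha s,\qquad\mathbb E[Z(Z-1)]=a^2\sum y_iy_j\,\mathbb E[W_iW_j],\qquad\mathbb E[W_iW_j]\le Mm.$$

First suppose that $s\ge1+\eta$. By (8), $s(1-aM)\ge(1+\eta)(1-\eta/2)\ge1$. The Cauchy–Schwarz inequality then gives
$$\Pr[Z\ge1]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\alpha s}{1+aMs}\ge\alpha\ge\alpha z_H.$$

Now suppose that $s<1+\eta$. Put $\omega_{ij}=\sqrt{y_iy_j}$, so that $\mathrm{Cov}(G_i,G_j)=Y_{ij}/\omega_{ij}-\omega_{ij}$. If $\lambda^2Y_{ij}/\omega_{ij}\le\eta$, we drop the truncation and use $e^{-t}\le1/(et)$ to get
$$\mathbb E[W_iW_j]\le e^{\lambda^2\mathrm{Cov}(G_i,G_j)}\le\frac{e^\eta}{e\lambda^2\omega_{ij}}.$$
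Otherwise $\mathbb E[W_iW_j]\le Mm\le Mm\lambda^2Y_{ij}/(\eta\,\omega_{ij})$. In both cases,
$$y_iy_j\,\mathbb E[W_iW_j]\le\frac{e^\eta}{e\lambda^2}\,\omega_{ij}+\frac{Mm\lambda^2}{\eta}\,\omega_{ij}Y_{ij}.$$
Since $\omega_{ij}\le(y_i+y_j)/2$, we have $\sum\omega_{ij}\le(|H|-1)s$. By the symmetry of $Y$ and the last constraint of (7), we also have
$$\sum\omega_{ij}Y_{ij}\le\sum y_jY_{ij}\le2s(s-z_H).$$
Finally, $\mathbf 1[Z\ge1]\ge Z-Z(Z-1)/2$, so
$$\Pr[Z\ge1]\ge\alpha s-\frac{e^\eta a^2s}{2e\lambda^2}(|H|-1)-\alpha\cdot\frac{aM\lambda^2s}{\eta}\,(s-z_H).$$
The first subtracted term is at most $(1-a)\beta(|H|-1)$. By (8) and $s<2$, the second is at most $\alpha(s-z_H)$. The lemma follows. ∎

**Theorem 3.** For arbitrary response curves, Algorithm 2 runs in polynomial time. With probability at least $1-\delta$ over the sample, the expectation over the rounding satisfies
$$\mathbb E f(\hat x)\ge(1-\beta)\alpha\cdot\mathrm{OPT}+\beta f(b)-3\varepsilon.\tag{9}$$
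If the deficit is at most $\rho$, suitable parameters give
$$\mathbb Ef(\hat x)\ge(e-o(1))\frac{\ln\rho}{\rho}\cdot\mathrm{OPT}-3\varepsilon,$$
where $o(1)$ depends only on $\rho$ and vanishes as $\rho\to\infty$.

*Proof.* Let $S=S_1\cup S_2$. Since $1-a\le1-\alpha z_H$, Lemma 6 gives
$$\Pr[S\cap H=\emptyset]\le(1-\alpha z_H)\bigl(1+\beta(|H|-1)\bigr)(1-\beta)^{|H|}\le(1-\alpha z_H)(1-\beta).$$
Thus $S$ meets $H$ with probability at least $\beta+(1-\beta)\alpha z_H$. It contains unit $i$ with probability exactly $\beta+(1-\beta)\alpha y_i$. Adding revenues and costs, we obtain
$$\mathbb E\hat F(S)\ge(1-\beta)\alpha\,(\max\hat F-\varepsilon)+\beta\hat F(N).$$
Lemmas 2 and 3 turn this into (9).

For large $\rho$, choose
$$a=\frac{2e\ln\rho}{\rho},\quad L=\ln\frac1a,\quad\eta=\frac1L,\quad\lambda=\sqrt{2L}-2\ln L,\quad M=e^{\lambda^2/2+\lambda\ln L}.$$
Then $\ln M\le(\lambda+\ln L)^2/2=L-\sqrt{2L}\ln L+(\ln L)^2/2$, so (8) holds. The truncation in $W(t)$ acts only when $t>\lambda+\ln L$. Hence
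$$m\ge\mathbb E\bigl[e^{\lambda G-\lambda^2/2}\,\mathbf 1[G\le\lambda+\ln L]\bigr]=\Pr[G\le\ln L]=1-o(1).$$
Also $\lambda^2=(2+o(1))\ln\rho$, so $\beta=(1+o(1))a^2/(4e\ln\rho)$ and $\rho\beta=(1+o(1))a/2$. Therefore $(1-\beta)\alpha-\rho\beta=(1-o(1))a/2$, as claimed. ∎

Inequality (9) holds on every instance. If $\rho$ is unknown, we can try a fine geometric grid of values of $a$ and keep the set with the largest $\hat F$.

## VI. Hardness of Approximation

In this section, we show that the ratios in Theorems 1–3 are optimal. Both reductions build a two-layer IC network in which every edge has probability $1$. Each action affects one *hub*, and edges lead from hubs to *customers*. We write $K$ for the number of customers. Copying every customer equally often makes the number of hubs an arbitrarily small fraction of $K$.

On these networks $f$ can be evaluated exactly, and the gaps we prove are proportional to $K$. So the results also exclude randomized algorithms with a small additive error, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

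### A. Regular Curves

We use Feige's theorem in its form for collections of every size.

**Lemma 7** ([25]; see [26], [27] for this form). For every $\varepsilon>0$, the following is NP-hard. Given an integer $k$, a universe $U$ and a family of subsets of size $|U|/k$, distinguish these two cases.

- Yes: some $k$ of the sets partition $U$.
- No: for every $j$, any $j$ of the sets cover at most a fraction $1-e^{-j/k}+\varepsilon$ of $U$.

**Theorem 4.** Fix a rational $\kappa\in(0,1]$, an integer $B\ge1$ and $\varepsilon'>0$. For $\kappa$-regular curves in the IC model, it is NP-hard to achieve any of the following:

(i) profit at least $(\kappa(1-1/B)+\varepsilon')\cdot\mathrm{OPT}_B$;

(ii) profit at least $(\kappa+\varepsilon')\cdot\mathrm{OPT}$ in the real-valued version;

(iii) the ratio $\gamma_{\kappa,B}(1)+\varepsilon'$ in the setting of Theorem 2.

*Proof.* Take an instance from Lemma 7. Create a hub for each set and equally many customers for each element, and join each hub to the customers of its elements. Make the number of hubs at most $\varepsilon K$. Fix a rational $r\in(0,1]$ with $p(r)\le1$. Each action has $b_i=B$ and acts on its hub through
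$$q(j)=\bigl(1-(1-r)^j\bigr)/\kappa.$$
This curve is $\kappa$-regular, and $q(j)\le jr/\kappa$.

In the Yes case, buy $B$ units for each set of the partition. This strategy is $B$-repeated, uses $kB$ units and has spread at least $Kp(r)$.

In the No case, take any strategy $x$ and put $t=r\|x\|_1/(\kappa k)$. The expected number of active hubs is at most $tk$. By Jensen's inequality,
$$\mu(x)\le K(1-e^{-t}+2\varepsilon).\tag{10}$$
With budget $kB$, the ratio between the two cases is at most $(1-e^{-Br/\kappa}+2\varepsilon)/p(r)$. Choosing $r$ to nearly attain the infimum in (3), and then $\varepsilon$ small, proves (iii).

For (i), fix a rational $s>\kappa(1-1/B)$, take $r$ small, and put $t_0=Br/\kappa$ and $\xi=st_0$. Give every unit the cost $(1-\xi)Kr/(\kappa k)$. We have
$$p(r)\ge\frac{Br-\binom B2r^2}{\kappa}\ge t_0-\frac{st_0^2}2.$$
So in the Yes case, $\mathrm{OPT}_B\ge K(\xi t_0-st_0^2/2)=K\xi^2/(2s)$. In the No case, (10) shows that every strategy has
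$$\frac{f(x)}K\le\max_{t\ge0}\bigl\{1-e^{-t}-(1-\xi)t\bigr\}+2\varepsilon=\xi+(1-\xi)\ln(1-\xi)+2\varepsilon\le\frac{\xi^2}{2(1-\xi)}+2\varepsilon.$$
The ratio is at most $s/(1-\xi)+4s\varepsilon/\xi^2$. Choose $s$ close to $\kappa(1-1/B)$, then $r$ small, and then $\varepsilon$ small.

For (ii), use $q(y)=(1-e^{-\kappa y})/\kappa$ on a short interval $[0,t_0]$, with $s>\kappa$, $\xi=st_0$ and cost $(1-\xi)K/k$ per unit of investment. Since $q(y)\le y$ and $q(t_0)\ge t_0-\kappa t_0^2/2$, the same computation applies with $t=\|x\|_1/k$. ∎

### B. Arbitrary Curves

A *unique game* is a biregular bipartite graph with a label set $[\Lambda]$ and a permutation $\pi_{vw}$ of $[\Lambda]$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi_{vw}$ maps the label of $v$ to that of $w$. The Unique Games Conjecture [28], in this standard form, states the following. For every $\varepsilon_0>0$ there is a $\Lambda$ for which it is NP-hard to distinguish games where some labeling satisfies a fraction $1-\varepsilon_0$ of the edges from games where none satisfies more than $\varepsilon_0$. A proof has recently been announced [29]. We keep the statement as an explicit hypothesis.

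Our reduction follows the pattern of [30], [31]. For a function $\varphi$ on a product probability space, $\mathrm{Inf}_l(\varphi)$ is the expected variance of $\varphi$ in coordinate $l$ given the other coordinates. Let $\Gamma_\sigma(p,p')$ be the probability that two standard Gaussians with correlation $\sigma$ fall in their upper tails of probability $p$ and $p'$, respectively.

**Lemma 8** (Mossel [32, Theorem 1.14]). Fix a distribution on a product of two finite sets whose maximal correlation is at most $\sigma<1$, and fix $\varepsilon>0$. There is a $\tau>0$ such that, for every $\Lambda$, the following holds. If $(X,X')$ consists of $\Lambda$ independent samples, and $\varphi,\varphi'$ are $[0,1]$-valued with all influences at most $\tau$, then
$$\Gamma_{-\sigma}(\mathbb E\varphi,\mathbb E\varphi')-\varepsilon\le\mathbb E[\varphi(X)\varphi'(X')]\le\Gamma_\sigma(\mathbb E\varphi,\mathbb E\varphi')+\varepsilon.$$

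We also use the hypercontractive bound $\Gamma_\sigma(p,p')\le(pp')^{1/(1+\sigma)}$ for $\sigma\ge0$ [33].

Let $\rho$ be a large integer, and put
$$k=\lceil2\ln\rho\rceil,\qquad\xi=(k+1)/\rho.$$
Draw strings $X^1,\dots,X^k\in\{0,1\}^\Lambda$ as follows. Independently in each coordinate, one uniformly chosen string gets $1$ and the others get $0$. Each string alone has independent bits of mean $1/k$. For $\varphi:\{0,1\}^\Lambda\to[0,1]$, define
$$\mathrm{val}(\varphi)=\mathbb E\Bigl[1-\prod_{j=1}^k\bigl(1-\varphi(X^j)\bigr)\Bigr]-(1-\xi)\,k\,\mathbb E\varphi.$$
A coordinate function has value $\xi$. Functions with small influences have a much smaller value.

**Lemma 9.** There is a $\tau=\tau(\rho)>0$ such that every $\varphi$ with all influences at most $\tau$ satisfies $\mathrm{val}(\varphi)\le(1+o(1))\,e\xi^2/2$ as $\rho\to\infty$.

*Proof.* Put $p=\mathbb E\varphi$ and $P=kp$. The union bound gives $\mathrm{val}(\varphi)\le\xi P$, which settles the case $P\le\xi$.

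Suppose that $\xi\le P\le6\xi$. Then $1/\rho\le p\le7/\rho$, and in particular $\ln(1/p)\le k/2$. Let $m_2=\mathbb E[\varphi(X^1)\varphi(X^2)]$ and $m_3=\mathbb E[\varphi(X^1)\varphi(X^2)\varphi(X^3)]$. Bonferroni's inequality gives
$$\mathrm{val}(\varphi)\le\xi P-\binom k2m_2+\binom k3m_3.\tag{11}$$
We apply Lemma 8 with error $\rho^{-3}\le p^3$.

For the lower bound on $m_2$, corresponding bits of $X^1$ and $X^2$ have maximal correlation $\sigma=1/(k-1)$. Let $t$ satisfy $\Pr[G\ge t]=p$. Then $t\to\infty$ and $t^2\le2\ln(1/p)\le k$. At a point $(u,u')\in[t,t+1]^2$, the Gaussian density with correlation $-\sigma$, divided by the independent density, equals
$$\frac1{\sqrt{1-\sigma^2}}\exp\Bigl(-\frac{\sigma^2(u^2+u'^2)+2\sigma uu'}{2(1-\sigma^2)}\Bigr)\ge\exp\Bigl(-\frac{(t+1)^2}{k-2}\Bigr)\ge e^{-1-o(1)}.$$
Since $\Pr[t\le G\le t+1]=(1-o(1))p$, we get $m_2\ge(1-o(1))p^2/e$.

For the upper bound on $m_3$, note that $p^{-2/k}\le e$. So the upper half of Lemma 8 and the hypercontractive bound first give $m_2=O(p^2)$. Next regard $\varphi(X^2)\varphi(X^3)$ as one function of the pair $(X^2,X^3)$. Its influences are at most $4\tau$, because a product of two numbers in $[0,1]$ changes by at most the sum of their changes. The maximal correlation between a bit of $X^1$ and the corresponding pair of bits is $\sqrt{2/((k-1)(k-2))}\le2/k$. For small enough $\tau$, we conclude that
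$$m_3\le(p\,m_2)^{1/(1+2/k)}+p^3=O(p^3).$$

Substituting into (11), we obtain
$$\mathrm{val}(\varphi)\le\xi P-(1-o(1))\frac{P^2}{2e}.$$
The right side is at most $(1+o(1))e\xi^2/2$. It is negative at $P=6\xi$, since $6>2e$.

Finally, suppose that $P>6\xi$. By (2), $\mathrm{val}(u\varphi)$ is concave in $u\in[0,1]$, and it vanishes at $u=0$. It is negative at $u=6\xi/P$ by the previous case. Hence it is negative at $u=1$. ∎

**Theorem 5.** Assume the Unique Games Conjecture. For every sufficiently large fixed $\rho$, it is NP-hard to approximate CPM-MS on instances of deficit at most $\rho$ within a ratio $(e+o(1))\ln\rho/\rho$, for a suitable term $o(1)$ that vanishes as $\rho\to\infty$. This holds in the IC model with $b=(1,\dots,1)$.

*Proof.* We may take $\rho$ to be an integer. Put $\zeta=1/(2\rho)$, take $\tau$ from Lemma 9, and start from a unique game with $\varepsilon_0\le\min\{\zeta,\xi^3\tau^2\zeta/4\}$. For a string $X$, let $\tilde X$ be obtained by resampling each bit independently with probability $\zeta$, the new bit having mean $1/k$. For a permutation $\pi$, let $(\pi X)_{\pi(l)}=X_l$.

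*Construction.* There is an action $(w,X)$ for each right vertex $w$ and each $X\in\{0,1\}^\Lambda$. Its single unit activates its hub with certainty. Draw a uniform left vertex $v$, then $k$ independent uniform edges $(v,w_j)$, and strings $X^1,\dots,X^k$ as above. Let
$$H=\{(w_j,\pi_{vw_j}\tilde X^j):1\le j\le k\}.$$
Each listed action has the same law $\nu$, namely a uniform right vertex with independent bits of mean $1/k$.

Since $k$, $\rho$ and $\Lambda$ are constants, this experiment can be written with polynomially many equally likely outcomes. Create equally many customers for each outcome, and join them to the hubs of its actions. Give action $(w,X)$ the cost $K(1-\xi)k\,\nu(w,X)$, and make the number of hubs at most $\xi^3K$. A set $T$ of actions then has profit $K\,J(T)+|T|$, where
$$J(T)=\Pr[H\cap T\ne\emptyset]-(1-\xi)k\,\nu(T).$$
In particular, $f(b)\ge-kK$.

*Yes case.* Take a labeling that satisfies a fraction $1-\varepsilon_0$ of the edges. Let $T$ contain $(w,X)$ when $X$ is $1$ at the label of $w$, so that $\nu(T)=1/k$. Exactly one string $X^j$ is $1$ at the label of $v$. The corresponding action lies in $T$ unless its edge is violated or that bit is resampled. Thus $J(T)\ge\xi-\varepsilon_0-\zeta\ge k/\rho$. Hence $\mathrm{OPT}\ge Kk/\rho$, and the deficit is at most $\rho$.

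*No case.* Fix any $T$. Define $\varphi_w(X)=\Pr[(w,\tilde X)\in T]$ and $\varphi_v(X)=\mathbb E_w\,\varphi_w(\pi_{vw}X)$, where the average is over the edges at $v$. Then $J(T)=\mathbb E_v\,\mathrm{val}(\varphi_v)$.

Call $v$ *heavy* if $\mathrm{Inf}_l(\varphi_v)>\tau$ for some $l$, and label it with such an $l$. Influence is convex and at most $1$. So at least a fraction $\tau/2$ of the edges at a heavy $v$ have $\mathrm{Inf}_{\pi_{vw}(l)}(\varphi_w)\ge\tau/2$. Because of the resampling, the influences of $\varphi_w$ sum to at most $1/\zeta$ [33]. Each $w$ therefore has at most $2/(\tau\zeta)$ coordinates of influence at least $\tau/2$. Label $w$ with a uniformly random one of them, if there is any.

In expectation, this labeling satisfies at least a fraction $\tau^2\zeta/4$ of the edges at each heavy vertex. So the fraction of heavy vertices is at most $4\varepsilon_0/(\tau^2\zeta)\le\xi^3$. Since $\mathrm{val}\le1$, Lemma 9 gives
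$$\mathrm{OPT}\le K\bigl((1+o(1))e\xi^2/2+2\xi^3\bigr).$$
Dividing by $Kk/\rho$, the ratio between the two cases is at most $(1+o(1))\,ek/(2\rho)=(e+o(1))\ln\rho/\rho$. ∎

## VII. Conclusion

In this paper, we determined how well CPM-MS with independent activation can be approximated when the break-even condition fails. For regular curves, negativity plays no role. The threshold is $\kappa$ for real-valued investments and $\kappa(1-1/B)$ against $B$-repeated lattice strategies, and one concave program attains it for all $B$ at once. For arbitrary concave curves, the threshold under the Unique Games Conjecture is $(e+o(1))\ln\rho/\rho$, which exceeds the value-oracle limit by an unbounded factor. This second threshold is asymptotic, and we have not determined its value at a fixed $\rho$. We have also not optimized the running times or evaluated the algorithms experimentally.
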